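\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\GED}{\mathrm{GED}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\begin{center}
{\Large A Direct Construction of ReLU Networks\\[3pt] for Generating Similar Graphs}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ghafoor and Akutsu showed that the graphs within edit distance $d$ of a vertex-labeled graph with $n$ vertices can be generated by a ReLU network of constant depth and size $\cO(n^2d)$. Their proof builds a separate network for each kind of edit operation and then composes the three. We give a short, self-contained proof with the same $7d$ inputs. Every vertex stays in a fixed slot, so each output entry can be read off directly from the requested edits. Like the original construction, ours meets the stated bound for $d=\cO(n)$. Only one of its equations is expensive, and evaluating that equation differently reduces the size to the optimal $\Theta((n+d)^2)$ for a fixed alphabet. This extends the bound $\cO(n^2d)$ to $d=\cO(n^2)$, the whole range in which it can hold.
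\end{abstract}

\section{Introduction}
Generative networks for graphs, such as GraphRNN~\cite{You} and GraphGDP~\cite{Huang}, learn from examples to produce graphs that resemble their training data. Resemblance is often measured by the graph edit distance, which goes back to Sanfeliu and Fu~\cite{SF}. Training alone does not guarantee that every output is within a prescribed distance of a given graph, or that every such graph can be produced.

Ghafoor and Akutsu obtained both guarantees from explicit constant-depth ReLU networks, first for strings~\cite{GAs}, then for trees~\cite{GAt}, and recently for graphs~\cite{GA}. Their main theorem on graphs~\cite[Theorem~4]{GA} gives a network of size $\cO(n^2d)$ for a graph with $n$ vertices and a distance bound $d$. The proof has more than fifty equations. It passes padded matrices through a substitution network, an insertion network and a deletion network. To keep the padding at the end, the insertion network sorts the new labels, and the deletion network shifts the surviving rows and then the surviving columns.

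In this paper, we compute the final graph directly. We reserve $N=n+d$ slots and never move a vertex. The label in a slot and the edge between two slots are then decided by the edits that name them, and vertex deletion is a mask applied to the output. No sorting, shifting or composition of networks is needed, and eleven equations describe the whole network (Theorem~\ref{thm:main}). We also verify that every graph within distance $d$ is reached, a step left implicit in~\cite{GA}. The input format and the rules for discarding edits are those of~\cite{GA}. Fixed slots appear in the edit grid of Justice and Hero~\cite{JH}, and the verification uses the standard reduction to edit paths that touch each vertex and edge at most once; see Bougleux et al.~\cite{Bou}. We prove everything that we use.

The bound $\cO(n^2d)$ needs a comment. With $m$ labels, the construction in~\cite{GA} has $N^2d$ variables $s^j_{ik}$ for edge insertion and $2md$ variables $r^j_i$ for input conversion. It therefore meets the bound only when $d=\cO(n)$ and $m=\cO(n^2)$, and Theorem~\ref{thm:main} covers all these cases. The bound cannot hold beyond $d=\cO(n^2)$, because the output alone has at least $N^2$ entries. Theorem~\ref{thm:opt} settles the remaining cases by attaining size $\cO(N^2)$. This also answers, for the number of nodes, the question in~\cite[Section~8]{GA} of reducing the size.

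Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:GE} contains the new proof. Section~\ref{sec:opt}, on which that proof does not depend, gives the optimal size, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
Graphs are simple and undirected, with vertex labels from $\Sigma=\{1,\ldots,m\}$. Let $G$ have vertices $v_1,\ldots,v_n$, label column $L=(\ell_i)$ and adjacency matrix $A=(a_{ik})$. An edit operation changes one label, inserts or deletes an isolated vertex, or inserts or deletes an edge between existing vertices. The least number of operations that turn $G$ into a graph isomorphic to $H$ is denoted by $\GED(G,H)$.

For $d=0$ a constant output suffices, so we assume $n,d\ge1$ and put $N=n+d$. Fix a number $B>m$. A column $U'=(u'_i)$ of length $N$ and an $N\times N$ matrix $V'=(v'_{ik})$ \emph{represent} $H$ if removing the $B$s from $U'$, and the corresponding rows and columns of $B$s from $V'$, leaves the label column and adjacency matrix of $H$.

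A ReLU network is layered, with activation $\ReLU(y)=\max(0,y)$ in the hidden layers and an affine output layer. Its size is the number of nodes and its depth is the number of layers. We identify bits with truth values and write $[P]$ for the truth value of $P$. A \emph{gate} is either a comparison $[y\ge z]$ of two integers or a product $by$ in which $b$ is a bit. Here $b,y,z$ may be any affine combinations of the inputs and earlier gates. Equality tests and Boolean operations of any arity take $\cO(1)$ gates, since $\lnot b=1-b$ and
\[
\bigvee_{h=1}^{s}b_h=\Big[\sum_{h=1}^{s} b_h\ge1\Big],\qquad
\bigwedge_{h=1}^{s}b_h=\Big[\sum_{h=1}^{s} b_h\ge s\Big],\qquad
[y=z]=[y\ge z]\land[z\ge y].
\]
The following simulation is standard; compare~\cite{GAs}.

\begin{lemma}\label{lem:gates}
Consider a computation on a finite set of input vectors that consists of a constant number of rounds of gates, followed by an affine output map. If it has $s$ inputs, gates and outputs in total, then a ReLU network of size $\cO(s)$ and constant depth performs it exactly.
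\end{lemma}
\begin{proof}
Let $C$ bound the absolute values of all quantities that occur. Then
\[
[y\ge z]=\ReLU(y-z+1)-\ReLU(y-z),\qquad by=\ReLU(y+2Cb-C)-Cb.
\]
Affine combinations are absorbed into the weights. A value $y$ is carried through a layer as $\ReLU(y)-\ReLU(-y)$, so each round takes one layer of $\cO(s)$ nodes.
\end{proof}

\section{GE$_d$-generative ReLU}\label{sec:GE}
We recall the setting of~\cite[Section~6]{GA}. The input is a sequence $x=x_1,\ldots,x_{7d}$ of integer multiples of a small number $\Delta>0$, all in $[0,1)$. Write $\langle y\rangle=\max(1,\lceil my\rceil)$. The input encodes $3d$ \emph{requests} $(p_j,q_j,c_j)$, each consisting of two indices and a label. They form three blocks $S$, $I$ and $D$, as follows, where $1\le h\le d$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}\hline
Block & $j$ & $p_j$ & $q_j$ & $c_j$\\\hline
$S$ (substitution) & $h$ & $\lceil nx_h\rceil$ & $p_j$ & $\langle x_{d+h}\rangle$\\
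$I$ (insertion) & $d+h$ & $\lceil (N-1)x_{2d+h}\rceil$ & $\lceil (N-1)x_{3d+h}\rceil$ & $\langle x_{4d+h}\rangle$\\
$D$ (deletion) & $2d+h$ & $\lceil nx_{5d+h}\rceil$ & $\lceil nx_{6d+h}\rceil$ & $0$ (unused)\\\hline
\end{tabular}
\end{center}
By small we mean $\Delta<1/\max(N-1,m)$, which ensures that every label and every index in the respective range is encoded by some input.

A request in $S$ gives $v_{p_j}$ the label $c_j$. A request in $I$ inserts a vertex with label $c_j$ if $p_j=q_j$, and the edge $v_{p_j}v_{q_j}$ otherwise. New vertices are named $v_{n+1},v_{n+2},\ldots$ in turn. A request in $D$ deletes the vertex $v_{p_j}$ if $p_j=q_j$, and the edge $v_{p_j}v_{q_j}$ otherwise.

A request is \emph{void} if one of its indices is $0$. A request other than a vertex insertion is also void if it repeats the pair $(p_h,q_h)$ of an earlier request in its block. The first $d$ non-void requests, or all of them if there are fewer, are \emph{active}. Let $G(x)$ be the graph obtained from $G$ by executing the active requests in the order
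\begin{center}
substitutions, vertex insertions, edge insertions, edge deletions, vertex deletions,
\end{center}
skipping any request that is not a legal edit operation when its turn comes. A \emph{GE$_d$-generative ReLU} is a ReLU network whose output $(U',V')$ represents $G(x)$ for every $x$, and which thereby generates, up to isomorphism, exactly the graphs $H$ with $\GED(G,H)\le d$.

\begin{theorem}\label{thm:main}
Every graph $G$ with $n$ vertices over $\Sigma$ has, for every $d\ge1$, a GE$_d$-generative ReLU network of constant depth and size $\cO(N^2d+md)$. In particular, the size is $\cO(n^2d)$ when $d=\cO(n)$ and $m=\cO(n^2)$.
\end{theorem}
\begin{proof}
We show that the graphs $G(x)$ are the required ones, and then compute $G(x)$ with gates.

\medskip\noindent
\emph{Generated graphs:}
At most $d$ requests are active, so $\GED(G,G(x))\le d$. Conversely, suppose that at most $d$ operations turn $G$ into $H$, where each inserted vertex is regarded as different from all earlier vertices. Name the vertices of $H$ that are not in $G$ as $v_{n+1},v_{n+2},\ldots$. List a substitution for each common vertex whose labels differ, an insertion for each vertex or edge that is only in $H$, and a deletion for each vertex or edge that is only in $G$. Each operation affects a single vertex or edge, so the list has at most $d$ items.

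The list can be executed in the prescribed order and yields $H$. Indeed, both ends of a new edge are present after the vertex insertions, and all edges at a vertex missing from $H$ are gone after the edge deletions. Substitutions and deletions use indices at most $n$. If an edge is inserted, then at most $d-1$ vertices are inserted, so its indices are at most $N-1$. We can therefore write the list as requests, using $p_j=q_j=1$ for vertex insertions and indices $0$ for unused requests. Exactly the listed requests are active, and $G(x)=H$.

\medskip\noindent
\emph{Reading the requests:}
If $y$ is an entry of $x$, then $y/\Delta$ is an integer, and for $K\in\{n,N-1,m\}$ we have
\begin{equation}
\lceil Ky\rceil=\sum_{h=0}^{K-1}[Ky>h]=\sum_{h=0}^{K-1}\big[\,y/\Delta\ge\lfloor h/(K\Delta)\rfloor+1\,\big].\label{eq:conv}
\end{equation}
Taking $K=m$ and replacing the term $h=0$ by $1$ gives $\langle y\rangle$. This yields all $p_j,q_j,c_j$. Write $h\prec j$ if $h<j$ and both lie in the same block. For $1\le j\le 3d$, put
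\begin{align}
g_j&=[j\in I]\land[p_j=q_j],\label{eq:g}\\
t_j&=[p_j\ge1]\land[q_j\ge1]\land\Big(g_j\lor\bigwedge_{h\prec j}[(p_h,q_h)\ne(p_j,q_j)]\Big),\label{eq:t}\\
e_j&=t_j\land[t_1+\cdots+t_j\le d],\label{eq:e}\\
n_j&=n+e_1g_1+\cdots+e_jg_j.\label{eq:n}
\end{align}
The bits $g_j$, $t_j$ and $e_j$ say that request $j$ is a vertex insertion, is non-void and is active, respectively. An active vertex insertion $j$ creates $v_{n_j}$, and after all insertions the vertices are $v_1,\ldots,v_{n'}$, where $n'=n_{3d}$.

\medskip\noindent
\emph{Filling the slots:}
Slot $i$ is reserved for $v_i$. Set $\ell_i=0$ and $a_{ik}=0$ whenever an index exceeds $n$. For $1\le i,k\le N$, $1\le j\le3d$ and $J\in\{I,D\}$, put
\begin{align}
f_{ij}&=e_j\land\Big(\big([j\in S]\land[p_j=i]\big)\lor\big(g_j\land[n_j=i]\big)\Big),\label{eq:f}\\
\lambda_i&=\ell_i+\sum_{j=1}^{3d}f_{ij}(c_j-\ell_i),\label{eq:lam}\\
r^J_{ik}&=\bigvee_{j\in J}\Big(e_j\land\big[\{p_j,q_j\}=\{i,k\}\big]\Big),\label{eq:r}\\
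b_{ik}&=[i\ne k]\land[i\le n']\land[k\le n']\land(a_{ik}\lor r^I_{ik})\land\lnot r^D_{ik},\label{eq:b}\\
w_i&=[i\le n']\land\Big(\lnot r^D_{ii}\lor\bigvee_{k=1}^{N}b_{ik}\Big),\label{eq:w}\\
u'_i&=B-w_i(B-\lambda_i),\qquad v'_{ik}=B-(w_i\land w_k)(B-b_{ik}).\label{eq:out}
\end{align}
We have $f_{ij}=1$ exactly when request $j$ is active and assigns a label to $v_i$. For each $i$ there is at most one such $j$: active substitutions have distinct indices $p_j\le n$, and active vertex insertions have distinct values $n_j>n$. Hence $\lambda_i$ is the final label of $v_i$ for $i\le n'$.

The bit $r^J_{ik}$ says that an active request in block $J$ names $\{i,k\}$. Thus $b_{ik}=1$ exactly when $v_iv_k$ is an edge after the edge deletions. The vertex deletions remove only isolated vertices, so they change no edge and do not affect one another. A vertex therefore survives unless its deletion is requested and its row of $(b_{ik})$ is zero. In other words, $w_i=1$ exactly when $v_i$ belongs to $G(x)$. Eq.~(\ref{eq:out}) outputs the labels and adjacencies of these vertices and writes $B$ everywhere else, so $(U',V')$ represents $G(x)$.

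\medskip\noindent
\emph{Size and depth:}
Over all indices, Eq.~(\ref{eq:conv}) takes $\cO((N+m)d)$ gates, Eqs.~(\ref{eq:g})--(\ref{eq:lam}) take $\cO(Nd)$, Eq.~(\ref{eq:r}) takes $\cO(N^2d)$, and Eqs.~(\ref{eq:b})--(\ref{eq:out}) take $\cO(N^2)$. Each equation uses only earlier equations and needs a constant number of rounds. Lemma~\ref{lem:gates} completes the proof.
\end{proof}

\begin{example}
Let $n=m=d=3$, and let $G$ have labels $1,2,3$ and the single edge $v_1v_3$. Suppose that all indices in $S$ are $0$, that $I$ holds $(2,2,1),(3,4,1),(3,4,1)$, and that $D$ holds the pairs $(2,2),(1,3),(0,0)$. The non-void requests are $4,5,7,8$, of which $4,5,7$ are active. Then $n'=4$, the matrix $(b_{ik})$ records the edges $v_1v_3$ and $v_3v_4$, and $w=(1,0,1,1,0,0)$. The output has $U'=(1,B,3,1,B,B)^T$ and represents the path $v_1v_3v_4$.
\end{example}

\begin{remark}
The network built in~\cite{GA} also numbers the new vertices by increasing label and puts all $B$s last. The definition there requires neither, but each can be added with one formula, within the bound of Theorem~\ref{thm:main}. For the first, replace $n_j$ in Eq.~(\ref{eq:f}) by
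\[
n+\sum_{h\in I}\big(e_h\land g_h\land[dc_h+h\le dc_j+j]\big),
\]
and name the new vertices of $H$ by increasing label in the first step of the proof. For the second, note that the $i$-th occupied slot lies between $i$ and $i+d$. It thus suffices to apply the map
\[
\tilde y_i=B-\sum_{k=i}^{\min(i+d,N)}\big(w_k\land[w_1+\cdots+w_k=i]\big)(B-y_k)
\]
to $U'$, to each column of $V'$, and then to each row of the resulting matrix.
\end{remark}

\section{GE$_d$-generative ReLU of Optimal Size}\label{sec:opt}
Apart from the conversion of labels, only Eq.~(\ref{eq:r}) takes more than $\cO(N^2)$ gates, because it compares every pair of slots with $d$ requests. After a shared precomputation, a constant number of gates per pair is enough. We locate the requests by the dominant terms of a polynomial, an idea familiar from Viro's patchworking~\cite{Viro}. We also use sorting by ranks~\cite{MP} and digit extraction in the manner of~\cite{BMM}.

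\begin{lemma}\label{lem:set}
Let $1\le d<N$. From integers $z_1,\ldots,z_d\in\{0,\ldots,N^2-1\}$, all the bits $[\tau\in\{z_1,\ldots,z_d\}]$, $\tau=0,\ldots,N^2-1$, can be computed with $\cO(N^2)$ gates in a constant number of rounds.
\end{lemma}
\begin{proof}
Let $y_1\le\cdots\le y_d$ be the $z_j$ in sorted order. Put $T=d^2+1$ and $\sigma_s=y_{s+1}+\cdots+y_d$ for $0\le s\le d$.

\medskip\noindent
\emph{Membership test:}
Fix $\tau$, put $\omega_s=T^{s\tau}T^{\sigma_s}$, and let $F_0$ (resp., $F_1$) be the sum of the $\omega_s$ with $s$ even (resp., odd). Each sum has at most $d$ terms. We claim that
\begin{equation}
\tau\in\{z_1,\ldots,z_d\}\iff F_0\le dF_1\ \text{ and }\ F_1\le dF_0.\label{eq:test}
\end{equation}
Since $\omega_s/\omega_{s-1}=T^{\tau-y_s}$, the sequence $\omega_s$ rises while $y_s<\tau$, is constant while $y_s=\tau$, and falls afterwards. Let $W$ be its maximum. If $\tau$ is one of the $y_s$, then two consecutive terms equal $W$. Both sums then lie between $W$ and $dW$, and both inequalities hold. Otherwise one term equals $W$ and the others are at most $W/T$. One sum is then at least $W$ and the other is at most $dW/T<W/d$, so one inequality fails.

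Both $F_0$ and $F_1$ are integer linear combinations of the numbers $T^{\sigma_s}$, which do not depend on $\tau$. Once these numbers are known, each test takes $\cO(1)$ gates.

\medskip\noindent
\emph{Precomputation:}
The rank of $z_j$, with ties broken by position, is $\rho_j=\sum_{h=1}^d[dz_h+h\le dz_j+j]$, and $\sigma_s=\sum_{j=1}^d[\rho_j\ge s+1]z_j$. This takes $\cO(d^2)$ gates in total. Since $\sigma_s<N^3$, we can exponentiate it one base-$N$ digit at a time. Start with $(P,R)=(1,\sigma_s)$ and, for $K=N^2,N,1$ in turn, set
\[
\gamma=\sum_{h=1}^{N-1}[R\ge hK],\qquad
P\leftarrow\sum_{h=0}^{N-1}T^{hK}\,[\gamma=h]P,\qquad
R\leftarrow R-\gamma K.
\]
Each step begins with $0\le R<NK$, so $\gamma=\lfloor R/K\rfloor$. It preserves $PT^R$ and ends with $0\le R<K$. At the end, therefore, $R=0$ and $P=T^{\sigma_s}$. This takes $\cO(N)$ gates for each $s$, and all $s$ are treated in parallel.
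\end{proof}

\begin{example}
For $d=2$ and $(z_1,z_2)=(3,1)$ we have $T=5$ and $(\sigma_0,\sigma_1,\sigma_2)=(4,3,0)$. The value $\tau=1$ gives $(F_0,F_1)=(650,625)$ and passes the test~(\ref{eq:test}). The value $\tau=2$ gives $(1250,3125)$ and fails it.
\end{example}

\begin{theorem}\label{thm:opt}
Every graph $G$ with $n$ vertices over $\Sigma$ has, for every $d\ge1$, a GE$_d$-generative ReLU network of constant depth and size $\cO(N^2+md)$. For $\Delta=1/\max(N,m+1)$, size $\cO(N^2)$ suffices whatever $m$ is, and this is $\cO(n^2d)$ whenever $d=\cO(n^2)$. Every GE$_d$-generative ReLU network has size at least $N^2$.
\end{theorem}
\begin{proof}
We change only the evaluation of Eq.~(\ref{eq:r}). All indices $p_j,q_j$ lie in $\{0,\ldots,N-1\}$, so $Np_j+q_j$ determines $(p_j,q_j)$ and is less than $N^2$. For $J\in\{I,D\}$, apply Lemma~\ref{lem:set} to the $d$ numbers $e_j(Np_j+q_j)$, $j\in J$, and let $Z_J$ be the set of these numbers. Inactive requests contribute only the value $0$. Hence
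\[
r^J_{ik}=[Ni+k\in Z_J]\lor[Nk+i\in Z_J]\qquad\text{for }1\le i,k\le N-1,
\]
while $r^J_{ik}=0$ if $i=N$ or $k=N$. The count in Theorem~\ref{thm:main} now gives $\cO(N^2+md)$.

Let $\Delta=1/\max(N,m+1)$. If $m<N$, then $md<N^2$. Otherwise each input entry has the form $y=s/(m+1)$ with $s\in\{0,\ldots,m\}$. Then $\lceil my\rceil=s=y/\Delta$, so the label $\langle y\rangle=s+[s=0]$ takes only $\cO(1)$ gates. In both cases the term $md$ disappears. Moreover, $N^2\le2n^2+2d^2$, which is $\cO(n^2d)$ for $d=\cO(n^2)$.

Finally, $G$ together with $d$ isolated vertices must be generated, and its adjacency matrix needs $N^2$ output nodes.
\end{proof}

\section{Conclusion}\label{sec:concl}
Keeping every vertex in a fixed slot reduces the generation of all graphs within edit distance $d$ to one short system of comparisons and Boolean operations. This proves the theorem of Ghafoor and Akutsu without separate networks for the three kinds of edit. It also isolates the one step responsible for the factor $d$ in the size, and Lemma~\ref{lem:set} removes that factor. The lemma saves nodes rather than connections, and its weights, although of polynomial bit length, are exponentially large. We leave open whether size $\cO((n+d)^2)$ and constant depth can be achieved with polynomially bounded integer weights after the input conversion.

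\end{document}
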